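# Near-Optimal Approximate Regret for Adversarial Bilateral Trade against the Best Feasible Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study repeated bilateral trade with adversarial valuations under *global budget balance*. The benchmark is the best distribution over price pairs that breaks even in hindsight. The known bounds on the $1/2$-approximate regret for this benchmark are $\tilde O(\sqrt T)$ with full feedback and $\tilde O(T^{3/4})$ with one-bit feedback. We give an algorithm, *Lagrangian Weights - Sparse Subsidies* (`LW-SS`), whose regret is $O(T^{1/3}\log T)$ and $O(\sqrt T\log^2T)$ respectively, and we prove lower bounds $\Omega(T^{1/3})$ and $\Omega(\sqrt T)$. More generally, we determine the minimax regret up to logarithmic factors for every approximation ratio in $[1/2,1]$. The algorithm uses small, rare subsidies to exceed the ratio $1/2$, and this surplus pays for exploration and estimation errors.

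## 1 Introduction

### 1.1 Context and problem formulation

An intermediary meets a sequence of sellers and buyers, and offers each of them a price. Its aim is to create as much value as possible without losing money. If it may spend past profits on later trades, the natural competitor is a pricing policy with the same freedom. Bernasconi et al. (2024) introduced such a competitor, the *best feasible distribution*. They showed that half of its value can be secured with sublinear regret, but did not determine the optimal guarantees. This paper determines them up to logarithmic factors.

**Problem formulation and assumptions.** The horizon $T\ge2$ is known. An oblivious adversary fixes valuations $(s_t,b_t)\in[0,1]^2$ for $t\in[T]$. At round $t$, the *player* posts a price $p_t\in[0,1]$ to the seller and a price $q_t\in[0,1]$ to the buyer. The trade indicator, the *gain from trade* and the *profit* of a pair are

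$$Z_t(p,q)=\mathbb 1\{s_t\le p,\ q\le b_t\},\qquad G_t(p,q)=(b_t-s_t)Z_t(p,q),\qquad P_t(p,q)=(q-p)Z_t(p,q).$$

Without arguments, these symbols refer to the posted pair. The budget is $B_t=P_1+\dots+P_t$, with $B_0=0$. The player is *globally budget balanced* if $p_t-q_t\le B_{t-1}$ almost surely for all $t$.

After each round, the player observes one of the following:

- $(s_t,b_t)$, under *full feedback*;
- $(\mathbb 1\{s_t\le p_t\},\mathbb 1\{q_t\le b_t\})$, under *two-bit feedback*;
- $Z_t$, under *one-bit feedback*.

**Approximate regret minimization.** With $Q$ ranging over distributions on $[0,1]^2$, the benchmark is

$$\mathrm{OPT}=\sup\Big\{\mathbb E_{(p,q)\sim Q}\sum_{t=1}^TG_t(p,q)\ :\ \mathbb E_{(p,q)\sim Q}\sum_{t=1}^TP_t(p,q)\ge0\Big\}\in[0,T].$$

For $\xi\in[0,1/2]$, let

$$R_T(\xi)=\Big(\frac12+\xi\Big)\mathrm{OPT}-\mathbb E\sum_{t=1}^TG_t .$$

Our main object is the $1/2$-approximate regret $R_T=R_T(0)$. The "2-regret" of the bilateral trade literature is $2R_T$.

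### 1.2 Contributions

We propose the algorithm `LW-SS` (Section 3), bound its regret, and prove matching lower bounds (Sections 4 and 5).

| Feedback | Bernasconi et al. (2024) | Upper bound (Theorem 1) | Lower bound (Theorem 2) |
|---|---|---|---|
| Full | $\tilde O(\sqrt T)$ | $O(T^{1/3}\log T)$ | $\Omega(T^{1/3})$ |
| One or two bits | $\tilde O(T^{3/4})$ | $O(\sqrt T\log^2T)$ | $\Omega(\sqrt T)$ |

Raising the ratio to $1/2+\xi$ adds $\tilde\Theta(\xi^2T)$ to both rates. Our upper bounds are also problem-dependent, and become negative once $\mathrm{OPT}$ exceeds a sublinear threshold. The lower bounds hold even for players with an unlimited budget.

### 1.3 Related works

**Competing with a fixed price.** Cesa-Bianchi et al. (2024) initiated regret minimization in bilateral trade. When the budget must balance in every round ($p_t\le q_t$), Azar et al. (2024) show that only half of the gain of the best fixed price is attainable. They prove approximate regret lower bounds $\Omega(\sqrt T)$ with full feedback and $\Omega(T^{2/3})$ with two bits. Since $\mathrm{OPT}$ is a larger benchmark, our rates are impossible without subsidies.

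Under global budget balance, the exact regret against a fixed price is $\tilde\Theta(\sqrt T)$ with full feedback and $\tilde\Theta(T^{3/4})$ with one bit (Bernasconi et al., 2024; Chen et al., 2025).

**Competing with a feasible distribution.** This benchmark is inspired by bandits with knapsacks (Immorlica et al., 2022). Bernasconi et al. (2024) rule out ratios close to $1$, obtain the bounds in the table, and leave the intermediate ratios open. To our knowledge, their rates are the best available for $R_T$.

Ma et al. (2026) determine optimal competitive ratios for this benchmark in a model where the budget earns interest. We therefore claim no priority for the threshold $1/2$ itself. Our contribution is the size of the regret at and above it. Lunghi et al. (2026a,b) study stochastic and perturbed markets.

**Looseness of approximate benchmarks.** Our starting point is the work of Zhou et al. (2025) on stochastic submodular bandits. They observe that the inequality behind a $1/2$-approximation is usually strict, and they use the resulting negative losses to cancel estimation errors. A related cancellation appears for surrogate losses in van der Hoeven (2020). In bilateral trade, an adversary can remove the looseness from any player who never subsidizes. We show that the player can restore it at a quadratic cost.

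**Borrowed tools.** Estimating the gain with a uniformly random second price is due to Azar et al. (2024). Collecting profit with geometric margins, and deterring subsidies with unfavorable trades, come from Bernasconi et al. (2024). Our lower bound hides a price by bisection, as in Littlestone (1988) and Cesa-Bianchi et al. (2024). It also makes information costly, as in partial monitoring (Cesa-Bianchi et al., 2006).

## 2 Preliminary

We write $I_t=\{x:s_t\le x\le b_t\}$ and $\ell_t=(b_t-s_t)_+$. A pair with $p\le q$ trades exactly when $[p,q]\subseteq I_t$, and its gain and profit are nonnegative. The letters $C$ and $c$ denote positive absolute constants.

### 2.1 Reduction to a fixed price

Bernasconi et al. (2024, Theorem 6.3) prove that $\mathrm{OPT}\le2\max_x\sum_tG_t(x,x)$. They then bound $R_T$ by the exact regret against a fixed price. By the lower bounds recalled above, this route cannot improve on $\sqrt T$ and $T^{3/4}$.

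### 2.2 Lagrangian targets

We work directly with pairs. Fix $\kappa\in(0,1/50]$. Let $\mathcal A$ be the set of pairs $a=(p,q)\in\{0,1/T,\dots,1\}^2$ with $p\ne q$, so that $|\mathcal A|=T(T+1)$. Define

$$f_t(a)=\frac12\big(G_t(a)+(1-\kappa)P_t(a)\big)_+,\qquad F=\max_{a\in\mathcal A}\sum_{t=1}^Tf_t(a).$$

We call $f_t(a)$ the *target* of $a$. It vanishes when $\ell_t=0$. The following is proved in Appendix B.1.

**Proposition 1.** *For every sequence of valuations, $\mathrm{OPT}\le2F+3$.*

## 3 Budget-balanced algorithm: *Lagrangian Weights - Sparse Subsidies* (`LW-SS`)

For $a=(p,q)\in\mathcal A$, define its *width* and its *hull* by

$$\lambda_a=|p-q|,\qquad H_a=[\min(p,q)-\lambda_a,\ \max(p,q)+\lambda_a].$$

The pair is *profitable* if $p<q$ and *subsidizing* if $p>q$. A subsidizing pair is *narrow* if $\lambda_a<2\kappa$, and *wide* otherwise. Set $\beta_a=1+2\kappa$ for narrow pairs and $\beta_a=1$ for all others.

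Each pair has a distribution $\pi_a$ over single prices, supported in $H_a$.

- If $a$ is profitable, $\pi_a$ is uniform on $[p,q]$.
- If $a$ is subsidizing, $\pi_a$ spreads mass $\kappa$ uniformly on $[q,p]$. It spreads mass $(1-\kappa)/2$ uniformly on each of the *flanks* $[q-\lambda_a,q]$ and $[p,p+\lambda_a]$.

We also set

$$K=\lceil\log_2T\rceil+1,\qquad M=28K\big(5+2\log_{6/5}T\big).$$

### 3.1 Algorithms presentation

`LW-SS` runs multiplicative weights over $\mathcal A$ and calls three subroutines.

> **Algorithm 1 (`LW-SS`).** Inputs: $T$ and $\kappa$.
>
> Set $\eta=\kappa/8$. Set $\gamma=0$ with full feedback and $\gamma=\kappa/8$ with one-bit feedback. Let $w_1$ be uniform on $\mathcal A$.
>
> For $t=1,\dots,T$:
> 1. With probability $\gamma$, call `Probe`$(w_t)$.
> 2. Otherwise, draw $a\sim w_t$. Call `Trade`$(a)$ if $B_{t-1}\ge1$, and `Refill`$(a)$ if $B_{t-1}<1$.
> 3. With full feedback, set $y_t=g_t$, defined in Eq. (1). With one-bit feedback, let $y_t$ be the output of `Probe` if it was called, and $y_t=0$ otherwise.
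> 4. Set $w_{t+1}(a)\propto w_t(a)(1+\eta y_t(a))$ for all $a\in\mathcal A$.

**Trading (`Trade`).** If $a=(p,q)$ is narrow, then with probability $8\kappa$ this subroutine posts the subsidized pair $(p+\lambda_a,\ q-\lambda_a)$. In all other cases, it draws $x\sim\pi_a$ and posts $(x,x)$. We credit it with the value

$$g_t(a)=\ell_t\,\theta_t(a),\qquad \theta_t(a)=\max\Big\{\pi_a(I_t),\ \beta_a\min\big\{\pi_a(I_t),\tfrac45\big\}\Big\}.\tag{1}$$

Appendix B.3 shows that $\theta_t(a)$ is a lower bound on the probability of a trade. Since $\frac45\beta_a\le\frac56$, we have $\theta_t(a)\le\min\{1,2\pi_a(I_t)\}$.

**Collecting profit (`Refill`).** This subroutine draws $x\sim\pi_a$ and a uniform $j\in\{0,\dots,K-1\}$. It posts $(x-2^{-j},x)$ or $(x,x+2^{-j})$, each with probability $1/2$.

**Exploring (`Probe`).** We first assign a *window* to each pair $a$. Let $h$ be the power of two with $\lambda_a\le h<2\lambda_a$, let $k=\lfloor\min H_a/(3h)\rfloor$, and set

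$$W_a=[3hk,\ 3hk+6h].$$

Then $H_a\subseteq W_a$ and $|W_a|<12\lambda_a$. The *class* of this window is $(h,\ k\bmod2)$. There are at most $2K$ classes, and distinct windows of one class have disjoint interiors.

> **Algorithm 2 (`Probe`).** Input: weights $w$.
>
> 1. Draw an anchor $u$ uniformly in $[0,1]$. Almost surely it is not an endpoint of a window. Mark all windows containing $u$.
> 2. For each class and each side of $u$, list the windows of that class lying on that side as $W^1,W^2,\dots$, by increasing distance to $u$. Let $S_i$ be the total weight of the pairs whose window is among $W^1,\dots,W^i$. Mark $W^1$. Going through the list, mark $W^i$ if $S_i>\frac65S_{i'}+\frac1T$, where $i'$ is the last index marked before $i$.
> 3. Choose a marked window uniformly. Let $x$ be uniform in it with probability $12/14$, and equal to each of its endpoints with probability $1/14$. Let $\mu_u$ denote the law of $x$ given $u$.
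> 4. Post $(\min(x,u),\max(x,u))$ and observe $Z_t$.
> 5. For each $a\in\mathcal A$, define a measure $\nu_{a,u}$ as follows.
>    - If $u\in W_a$, it is $\pi_a$.
>    - If $u\notin W_a$ and $W_a$ is marked, it is $\beta_a$ times the restriction of $\pi_a$ to the $4/5$ of its mass closest to $u$.
>    - If $W_a$ is unmarked, take the last marked window before it in its list. The measure is an atom of mass $5/6$ at the endpoint of that window farthest from $u$.
> 6. Return $y_t(a)=\dfrac{Z_t}{M}\,\dfrac{d\nu_{a,u}}{d\mu_u}(x)$ for all $a$.

All these measures consist of atoms and piecewise constant densities, so each round takes time polynomial in $T$.

**Prices outside $[0,1]$.** A subsidized pair is clipped to $[0,1]^2$, which preserves $Z_t$ and can only reduce the subsidy. A pair with $p\le q$ that leaves $[0,1]^2$ could never trade. In that case the player posts $(0,1)$ instead, and `Probe` uses $0$ in place of $Z_t$. This can only increase the gain and the profit of the round.

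### 3.2 Buying just enough surplus to pay for learning: the key idea

We want `Trade`$(a)$ to earn $1+\Omega(\kappa)$ times the target of $a$ in every round. The surplus has a different source for each kind of pair.

- A profitable pair never makes more profit than gain. With the multiplier $1-\kappa$, its target is at most $1-\kappa/2$ times its gain.
- A wide pair pays at least $2\kappa$ on every trade, and a trade is worth at most $1$. This lowers its target by a relative amount $\Omega(\kappa)$.
- A narrow pair serves trades on both sides of a small gap almost for free, whereas a single price may catch only half of them. Bridging the gap with probability $8\kappa$ raises this fraction to $1/2+\Omega(\kappa)$.

Only the last case costs money. A subsidy of order $\kappa$ is offered with probability of order $\kappa$, so the total cost is $O(\kappa^2T)$.

As in Zhou et al. (2025), the surplus then cancels the errors of learning. It suffices to learn up to relative precision $\kappa$. This has an additive cost $\tilde O(1/\kappa)$ with full feedback and $\tilde O(1/\kappa^2)$ with one bit. Balancing these costs against $\kappa^2T$ gives $T^{1/3}$ and $\sqrt T$.

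**Remark 1.** `Probe` uses looseness a second time. When $I_t$ covers a whole window, the pairs of that window earn $\ell_t$ and are credited at most $\frac56\ell_t$ by anchors outside it. The difference pays for overestimating the unmarked windows behind them. This is why $O(\log^2T)$ marked windows suffice.

## 4 Theoretical guarantees for `LW-SS`

### 4.1 Regret upper bounds

**Theorem 1.** *For every $\kappa\in(0,1/50]$, `LW-SS` is globally budget balanced. On every sequence of valuations, it satisfies*

$$R_T\le C\Big(\kappa^2T\log T+\frac{\log T}{\kappa}\Big)-\frac\kappa{10}\mathrm{OPT}\qquad\text{with full feedback,}$$

$$R_T\le C\Big(\kappa^2T\log T+\frac{\log^3T}{\kappa^2}\Big)-\frac\kappa{10}\mathrm{OPT}\qquad\text{with one-bit feedback.}$$

*With full feedback, $\kappa=T^{-1/3}/50$ gives $R_T=O(T^{1/3}\log T)$. With one-bit feedback, $\kappa=T^{-1/4}\sqrt{\log T}/50$ gives $R_T=O(\sqrt T\log^2T)$.*

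**Remark 2.** With these choices, $R_T\le0$ as soon as $\mathrm{OPT}\ge CT^{2/3}\log T$ with full feedback, or $\mathrm{OPT}\ge CT^{3/4}\log^{3/2}T$ with one bit. Positive regret is therefore confined to markets where the benchmark's average gain tends to zero.

### 4.2 Regret lower bounds

**Theorem 2.** *Consider any player, budget balanced or not.*

1. *With full feedback, some sequence of valuations has $R_T\ge cT^{1/3}$.*
2. *With two-bit feedback, some sequence has $R_T\ge c\sqrt T$.*
3. *With full feedback, for every $\xi\in(0,1/2]$, some sequence has $R_T(\xi)\ge c\,\xi^2T$.*

The proof is in Appendix C.

**Corollary 1.** *Uniformly over $\xi\in[0,1/2]$, the minimax value of $R_T(\xi)$ under global budget balance is $\tilde\Theta(T^{1/3}+\xi^2T)$ with full feedback, and $\tilde\Theta(\sqrt T+\xi^2T)$ with one-bit or two-bit feedback.*

*Proof.* Since $R_T(\xi)\ge R_T$, Theorem 2 gives the lower bounds. If $\xi\le1/500$, apply Theorem 1 with the larger of $10\xi$ and the value of $\kappa$ given there. Otherwise, always posting $(0,1)$ gives $R_T(\xi)\le T=O(\xi^2T)$. ∎

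## 5 Analysis of `LW-SS`

This section derives Theorem 1 from three propositions, proved in Appendix B. We write $\mathbb E_t$ for the expectation given the rounds before $t$, and $\bar g_t=\langle w_t,g_t\rangle$.

**Outline of the proof.** We first show that $g_t$ exceeds the target by a factor $1+\kappa/2$ (Section 5.1). We then show that the player collects nearly $\sum_t\bar g_t$ despite the budget constraint (Section 5.2). Finally, we compare $\sum_t\bar g_t$ with $F$ under one-bit feedback (Section 5.3).

**Template bound.** Proposition 1 gives

$$R_T+\frac\kappa{10}\mathrm{OPT}\le2+\Big(1+\frac\kappa5\Big)F-\mathbb E\sum_tG_t.\tag{2}$$

### 5.1 Per-round surplus

**Proposition 2.** *For all $t\in[T]$ and $a\in\mathcal A$:*

1. *$(1+\kappa/2)f_t(a)\le\beta_a\ell_t\,\pi_a(I_t)$;*
2. *$(1+\kappa/2)f_t(a)\le\frac45\ell_t$ if $a$ is subsidizing or if $I_t\not\subseteq H_a$;*
3. *$(1+\kappa/2)f_t(a)\le g_t(a)$.*

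This surplus covers both the exploration rate and the learning rate, because

$$(1-\gamma)(1-\eta)\Big(1+\frac\kappa2\Big)\ge\Big(1-\frac\kappa4\Big)\Big(1+\frac\kappa2\Big)\ge1+\frac\kappa5.\tag{3}$$

### 5.2 Cost of the subsidies

**Proposition 3.** *`LW-SS` is globally budget balanced, and*

$$\mathbb E\sum_tG_t\ge(1-\gamma)\,\mathbb E\sum_t\bar g_t-C(1+\kappa^2T)\log T.$$

**Template bound.** Substituting in Eq. (2),

$$R_T+\frac\kappa{10}\mathrm{OPT}\le\Big(1+\frac\kappa5\Big)F-(1-\gamma)\,\mathbb E\sum_t\bar g_t+C(1+\kappa^2T)\log T.\tag{4}$$

With full feedback, $y_t=g_t\in[0,1]^{\mathcal A}$. Lemma 1 in Appendix A and Proposition 2 give

$$\sum_t\bar g_t\ge(1-\eta)\Big(1+\frac\kappa2\Big)F-\frac{\log|\mathcal A|}\eta.$$

By Eq. (3), the resulting coefficient of $F\ge0$ in Eq. (4) is nonpositive. This proves the first bound of Theorem 1.

### 5.3 Sufficient exploration with one bit

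Let $U_t(a)=\int_{I_t}\nu_{a,u}(I_t)\,du$, where the measures are those built by `Probe` from $w_t$.

**Proposition 4.** *With one-bit feedback, for all $t\in[T]$ and $a\in\mathcal A$:*

1. *$y_t(a)\in[0,1]$ almost surely, and $\mathbb E_t[y_t(a)]=\frac\gamma MU_t(a)$;*
2. *$U_t(a)\ge(1+\kappa/2)f_t(a)-48\kappa^2$;*
3. *$\langle w_t,U_t\rangle\le\bar g_t+4K/T$.*

**Template bound.** Apply Lemma 1 to a pair attaining $F$, which is deterministic. Take expectations and multiply by $M/\gamma$. Proposition 4 then gives

$$\mathbb E\sum_t\bar g_t\ge(1-\eta)\Big(1+\frac\kappa2\Big)F-48\kappa^2T-\frac{M\log|\mathcal A|}{\gamma\eta}-4K.$$

We substitute in Eq. (4) and again remove $F$ using Eq. (3). Since $M\log|\mathcal A|/(\gamma\eta)=O(\kappa^{-2}\log^3T)$, the second bound of Theorem 1 follows. ∎

## 6 Concluding remarks

Against the best feasible distribution, the minimax $1/2$-approximate regret is of order $T^{1/3}$ with full feedback and $\sqrt T$ with one bit, up to logarithmic factors. Both exponents come from one trade-off: a relative surplus $\kappa$ over the ratio $1/2$ costs about $\kappa^2T$, and it reduces the precision needed in learning.

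Gaps of $\log T$ and $\log^2T$ remain between our upper and lower bounds. Our guarantees are in expectation and assume an oblivious adversary. We do not address high-probability bounds or markets with several sellers and buyers.

## References

- S. Arora, E. Hazan and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 2012.
- Y. Azar, A. Fiat and F. Fusco. An α-regret analysis of adversarial bilateral trade. *Artificial Intelligence*, 2024. arXiv:2210.06846.
- M. Bernasconi, M. Castiglioni, A. Celli and F. Fusco. No-regret learning in bilateral trade via global budget balance. *STOC*, 2024. arXiv:2310.12370.
- N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco and S. Leonardi. Bilateral trade: a regret minimization perspective. *Mathematics of Operations Research*, 2024. arXiv:2109.12974.
- N. Cesa-Bianchi, G. Lugosi and G. Stoltz. Regret minimization under partial monitoring. *Mathematics of Operations Research*, 2006.
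- H. Chen, Y. Jin, P. Lu and C. Zhang. Tight regret bounds for fixed-price bilateral trade. arXiv:2504.04349, 2025.
- N. Immorlica, K. A. Sankararaman, R. Schapire and A. Slivkins. Adversarial bandits with knapsacks. *Journal of the ACM*, 2022.
- N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 1988.
- A. Lunghi, M. Piccinato, M. Castiglioni and A. Marchesi. A stronger benchmark for online bilateral trade: from fixed prices to distributions. arXiv:2602.05681, 2026a.
- A. Lunghi, M. Castiglioni and A. Marchesi. Regret minimization in bilateral trade with perturbed markets. arXiv:2605.10475, 2026b.
- M. Ma, H. Song and Y. Tong. Optimal online learning in bilateral trade through interest. arXiv:2611.01999, 2026.
- D. van der Hoeven. Exploiting the surrogate gap in online multiclass classification. *NeurIPS*, 2020.
- J. Zhou, P. Gaillard, T. Rahier and J. Arbel. Logarithmic regret for unconstrained submodular maximization stochastic bandit. *ALT*, 2025. arXiv:2410.08578.

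## Appendix A. Reminder on multiplicative weights

We use the following standard bound (see Arora et al., 2012).

**Lemma 1.** *Let $\eta\in(0,1)$ and $y_1,\dots,y_T\in[0,1]^{\mathcal A}$. For every $a\in\mathcal A$, the weights of Algorithm 1 satisfy*

$$\sum_t\langle w_t,y_t\rangle\ge(1-\eta)\sum_ty_t(a)-\frac{\log|\mathcal A|}\eta.$$

*Proof.* The final unnormalized weight of $a$ is at most the total weight, so

$$\prod_t(1+\eta y_t(a))\le|\mathcal A|\prod_t(1+\eta\langle w_t,y_t\rangle).$$

Take logarithms and use $(1-\eta)z\le\log(1+z)\le z$ for $z\in[0,\eta]$. ∎

## Appendix B. Proofs for the analysis of `LW-SS`

When the round and the pair are fixed, we abbreviate $I=I_t$, $\ell=\ell_t$, $\lambda=\lambda_a$ and $f=f_t(a)$.

### B.1 Proof for the Lagrangian targets (Proposition 1)

For a feasible $Q$, adding $1-\kappa$ times its expected profit cannot decrease its value. Hence

$$\mathrm{OPT}\le\sup_{(p,q)\in[0,1]^2}\sum_t\big(G_t(p,q)+(1-\kappa)P_t(p,q)\big).$$

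Given $(p,q)$, round $p$ up and $q$ down to the grid. If the results coincide, raise the first or lower the second by one more step. This gives a pair $a\in\mathcal A$ that trades whenever $(p,q)$ does. Its margin is smaller than $q-p$ by at most $3/T$. Therefore

$$G_t(p,q)+(1-\kappa)P_t(p,q)\le2f_t(a)+3/T$$

when $(p,q)$ trades. The inequality also holds otherwise, since its left side is then zero. Summing over $t$ concludes. ∎

### B.2 Proof for the per-round surplus (Proposition 2)

We may assume $f>0$. Then $a=(p,q)$ trades and $\ell>0$.

**Profitable pairs.** Here $[p,q]\subseteq I$, so $\pi_a(I)=1$ and $\lambda\le\ell$. Thus

$$f=\tfrac12\big(\ell+(1-\kappa)\lambda\big)\le(1-\kappa/2)\,\ell,$$

which gives item 1. If $I\not\subseteq H_a$, then $\ell\ge2\lambda$ and $f\le\frac34\ell$. This gives item 2, as $\kappa\le1/50$.

**Subsidizing pairs.** Here $I$ meets $[q,p]$, and $2f=\ell-(1-\kappa)\lambda\le\ell$. This gives item 2. For item 1, we distinguish two cases.

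*Case $I\not\subseteq H_a$.* Then $I$ contains a whole flank, so $2\pi_a(I)\ge1-\kappa$. If $a$ is narrow,

$$2\beta_a\ell\,\pi_a(I)\ge(1+2\kappa)(1-\kappa)\ell\ge(1+\kappa/2)\,2f.$$

If $a$ is wide, then $(1-\kappa)\lambda\ge\frac32\kappa\ge\frac32\kappa\ell$. Therefore

$$(1+\kappa/2)\,2f\le(1+\kappa/2)(1-3\kappa/2)\,\ell\le(1-\kappa)\ell\le2\ell\,\pi_a(I).$$

*Case $I\subseteq H_a$.* Write $\ell=(1+r)\lambda$, so that $2f=(r+\kappa)\lambda$ and $r>-\kappa$. The density of $\pi_a$ is $\kappa/\lambda$ on $[q,p]$, and takes the larger value $(1-\kappa)/(2\lambda)$ on the flanks.

If $r\le0$, then $\pi_a(I)\ge\kappa(1+r)$, and

$$2\ell\,\pi_a(I)\ge2\kappa(1-\kappa)^2\lambda\ge(1+\kappa/2)\kappa\lambda\ge(1+\kappa/2)\,2f.$$

If $r>0$, a length at least $r\lambda$ of $I$ lies in the flanks. Hence $2\pi_a(I)\ge2\kappa+(1-\kappa)r$, and

$$2\ell\,\pi_a(I)\ge\lambda(1+r)\big(2\kappa+(1-\kappa)r\big)\ge\lambda\big(2\kappa+(1+\kappa)r\big)\ge(1+\kappa/2)\,2f.$$

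**Item 3.** If $a$ is profitable, then $\beta_a=1$ and item 3 is item 1. If $a$ is subsidizing, items 1 and 2 give

$$(1+\kappa/2)f\le\beta_a\ell\min\{\pi_a(I),4/5\}\le g_t(a).\qquad∎$$

### B.3 Proof for the cost of the subsidies (Proposition 3)

Only `Trade` can post a pair with $p_t>q_t$. It is called when $B_{t-1}\ge1$, so the budget constraint always holds.

**Gain of `Trade`.** We first check that `Trade`$(a)$ trades with probability at least $\theta_t(a)$. This is immediate unless $a$ is narrow and $\pi_a(I)>0$. In that case $I$ meets $H_a$, so the subsidized pair trades. The probability of a trade is then at least $(1-8\kappa)\pi_a(I)+8\kappa$, which is at least $\pi_a(I)$. With $z=\min\{\pi_a(I),4/5\}$, it is also at least

$$(1-8\kappa)z+10\kappa z=\beta_az.$$

The subsidized pair is posted with probability $8\kappa$, and its prices differ by at most $3\lambda<6\kappa$. Both its gain and its profit are therefore at least $-6\kappa$. Considering separately $\ell>0$ and $\ell=0$, a call to `Trade`$(a)$ satisfies

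$$\mathbb E[G_t]\ge g_t(a)-48\kappa^2,\qquad\mathbb E[(-P_t)_+]\le48\kappa^2.\tag{5}$$

**Profit of `Refill`.** Suppose that $\ell\ge2/T$ and $x\in I$. On one side of $x$, the interval $I$ extends over a length $e\in[\ell/2,1]$. Since $e\ge1/T\ge2^{-(K-1)}$, some available margin satisfies $e/2<2^{-j}\le e$. That side and margin are drawn with probability $1/(2K)$, and they yield a profit of at least $\ell/4$.

The expected profit is thus at least $\ell\,\pi_a(I)/(8K)\ge g_t(a)/(16K)$. If instead $\ell<2/T$, then $g_t(a)<2/T$. In both cases, a call to `Refill`$(a)$ satisfies

$$g_t(a)\le16K\,\mathbb E[P_t]+2/T.\tag{6}$$

**Accounting.** Let $\mathcal L=\{t\in[T]:B_{t-1}<1\}$. This set contains round $1$, and its last element $\tau$ satisfies $B_\tau<2$. Hence

$$\sum_{t\in\mathcal L}P_t=B_\tau-\sum_{t\le\tau,\ t\notin\mathcal L}P_t\le2+\sum_t(-P_t)_+.$$

By Eq. (5), the right side has expectation at most $2+48\kappa^2T$. The event $\{t\in\mathcal L\}$ is determined before round $t$, and `Probe` has nonnegative profit. Averaging Eq. (6) over $a\sim w_t$ therefore gives

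$$(1-\gamma)\,\mathbb E\sum_{t\in\mathcal L}\bar g_t\le16K(2+48\kappa^2T)+2.$$

For $t\in\mathcal L$, we have $G_t\ge0$. For $t\notin\mathcal L$, Eq. (5) gives $\mathbb E_t[G_t]\ge(1-\gamma)\bar g_t-48\kappa^2$. Summing over $t$,

$$\mathbb E\sum_tG_t\ge(1-\gamma)\,\mathbb E\sum_t\bar g_t-48\kappa^2T-16K(2+48\kappa^2T)-2.\qquad∎$$

### B.4 Proof for the one-bit estimator (Proposition 4)

**Item 1.** For $n\ge2$, the $n$-th marked index $i$ of a list satisfies $1\ge S_i>(6/5)^{n-2}/T$. Each list thus has at most $2+\log_{6/5}T$ marked windows. A class has two lists and at most one window containing $u$. In total, at most $2K(5+2\log_{6/5}T)=M/14$ windows are marked.

Consequently, on each marked window $W$, the measure $M\mu_u$ has density at least $12/|W|$. It also has mass at least $1$ at each endpoint of $W$.

If $W_a$ is marked, the density of $\nu_{a,u}$ is at most $1/\lambda_a\le12/|W_a|$. For narrow pairs, this holds because $\pi_a$ has density at most $1/(2\lambda_a)$ and $\beta_a\le2$. If $W_a$ is unmarked, $\nu_{a,u}$ is an atom of mass $5/6$ at an endpoint of a marked window. In both cases $\nu_{a,u}\le M\mu_u$, so $y_t(a)\in[0,1]$.

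The bit used by `Probe` equals $\mathbb 1\{u\in I\}\mathbb 1\{x\in I\}$. Integrating over $x\sim\mu_u$ and then over $u$ gives $\mathbb E_t[y_t(a)]=\gamma U_t(a)/M$.

**An identity.** Suppose that $u\in I\setminus W_a$ and that $W_a$ is marked. Seen from $u$, the set $I\cap W_a$ is a possibly empty initial segment of $W_a$. Therefore

$$\nu_{a,u}(I)=\beta_a\min\{\pi_a(I),4/5\}.\tag{7}$$

**Item 2.** We may assume $f>0$, so that $\ell>0$ and $I$ meets $W_a$. Let $v=(1+\kappa/2)f/\ell$, and fix $u\in I$.

- If $u\in W_a$, item 1 of Proposition 2 gives $\nu_{a,u}(I)=\pi_a(I)\ge v-(\beta_a-1)$.
- If $u\notin W_a$ and $W_a$ is marked, then $I\not\subseteq H_a$. Eq. (7) and items 1 and 2 of Proposition 2 give $\nu_{a,u}(I)\ge v$.
- If $W_a$ is unmarked, then again $I\not\subseteq H_a$. The atom lies between $u$ and $W_a$, hence in $I$. Thus $\nu_{a,u}(I)=5/6\ge v$ by item 2 of Proposition 2.

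Integrating over $u\in I$ gives $U_t(a)\ge\ell v-(\beta_a-1)|W_a|$. The last term vanishes unless $a$ is narrow, in which case it is at most $2\kappa\cdot24\kappa$.

**Item 3.** Fix $u\in I$. We show that

$$\sum_aw_t(a)\,\nu_{a,u}(I)\le\sum_aw_t(a)\,\theta_t(a)+\frac{4K}T.\tag{8}$$

By Eqs. (1) and (7), every pair with a marked window satisfies $\nu_{a,u}(I)\le\theta_t(a)$. This handles the windows containing $u$.

Now consider one of the at most $4K$ lists. Suppose first that none of its marked windows has its far endpoint in $I$. Then pairs with unmarked windows contribute zero, and the comparison holds term by term.

Otherwise, let $i$ be the last marked index whose far endpoint lies in $I$. Let $i^+$ be the next marked index, or the length of the list plus one if there is none. All measures attached to this list have mass at most $5/6$. By the marking rule, the pairs with windows $W^1,\dots,W^{i^+-1}$ contribute at most

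$$\tfrac56S_{i^+-1}\le S_i+1/T$$

to the left side of Eq. (8). The windows $W^1,\dots,W^i$ lie inside $I$, so their pairs have $\theta_t(a)=1$ and contribute $S_i$ to the right side. From index $i^+$ onwards, pairs with unmarked windows contribute zero, and the comparison again holds term by term.

This proves Eq. (8). Integrating over $u\in I$ and using $\ell\le1$ gives item 3. ∎

## Appendix C. Proof for the lower bounds (Theorem 2)

### C.1 The instances

Let $\rho\in(0,1/160]$, $\Delta\in[0,1/4]$ and $\omega\in\{1,2\}$. We draw a sequence of valuations independently of the player. It suffices to bound the regret from below on average over this draw.

There are two *markets*, centered at $z_1=1/5$ and $z_2=4/5$. Market $j$ maintains a half-open interval, initially $[z_j+2\rho,\ z_j+4\rho)$. Let $x_{j,t}$ be its midpoint at round $t$. Each round independently receives one of seven types.

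| Type | Probability | $(s_t,b_t)$ | Interval of market $j$ |
|---|---|---|---|
| Left trade in market $j$ | $\rho$ for each $j$ | $(z_j-d_t,\ z_j)$ | unchanged |
| Right trade in market $j$ | $\rho$ for each $j$ | $(x_{j,t},\ z_j+d_t)$ | keeps its upper half |
| Decoy in market $j$ | $1/4$ for each $j$ | $(x_{j,t},\ z_j)$ | keeps its lower half |
| Barrier | $1/2-4\rho$ | $(3/5,\ 2/5)$ | unchanged |

Given the types, the lengths $d_t\in\{1/10,1/5\}$ are independent. A trade is *long*, meaning $d_t=1/5$, with probability $1/2+\Delta$ in market $\omega$ and $1/2$ in the other market. The mean length is $\bar d=3/20+\Delta/10$ in market $\omega$, and $3/20$ in the other.

All valuations of market 1 lie in $[0,2/5]$, and those of market 2 lie in $[3/5,1]$. Decoys and barriers have negative gain.

### C.2 Value of the benchmark

Let $p^*$ be the left endpoint of the final interval of market $\omega$. In that market, every right trade has $s_t\le p^*$ and every decoy has $s_t>p^*$. The pair $(p^*,z_\omega)$ therefore executes exactly the left and right trades of market $\omega$.

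Let $n$ be the number of these trades, and let $D\le n/5$ be the sum of their lengths $d_t$. The pair has total gain at least $D-4\rho n$ and total profit at least $-4\rho n$.

The pair $(z_\omega-\frac1{10},z_\omega)$ executes all left trades of market $\omega$. The pair $(z_\omega+\frac1{20},z_\omega+\frac1{10})$ executes all its right trades. One of these two pairs has profit at least $n/40$, and its gain is nonnegative. Giving it probability $160\rho$, and giving the rest to $(p^*,z_\omega)$, defines a feasible distribution. Thus

$$\mathrm{OPT}\ge(1-160\rho)(D-4\rho n)\ge D-36\rho n.$$

Taking expectations,

$$\mathbb E_\omega[\mathrm{OPT}]\ge2\rho T(\bar d-36\rho).\tag{9}$$

### C.3 Gain of the player

Say that a pair $(p,q)$ *selects* market 1 if $p<3/5$, and market 2 otherwise. Call it *informative* if, for some $j\in\{1,2\}$,

$$p\in[z_j-\tfrac15,\ z_j-\tfrac1{10})\qquad\text{or}\qquad q\in(z_j+\tfrac1{10},\ z_j+\tfrac15].$$

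For any other pair, the two-bit feedback is determined by the current and past types, and does not depend on $d_t$.

**Lemma 2.** *Given the past and the posted pair, the expected gain of a round is at most $\rho\bar d$. It is at most $\rho(\bar d-\Delta/10)$ if the pair does not select market $\omega$. It is at most $\rho(\bar d-1/40)$ if the pair is informative.*

*Proof.* All three bounds are positive. If $p\ge3/5$ and $q\le2/5$, the pair executes barriers. Its expected gain is then at most $\frac{4\rho}5-\frac15(\frac12-4\rho)\le0$.

Otherwise, the pair can only trade in the market $j$ that it selects. If $p\ge x_{j,t}$ and $q\le z_j$, it executes the decoy of that market. Its expected gain is then at most $\frac{2\rho}5-\frac{2\rho}4\le0$.

A right trade requires $p\ge x_{j,t}$, and a left trade requires $q\le z_j$. In the remaining case, the pair therefore serves at most one side of market $j$. This gives the first two bounds.

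If in addition the pair is informative, it executes only long trades. Indeed:

- if $p<1/10$, only long left trades of market 1 are possible;
- if $q>9/10$, only long right trades of market 2 are possible;
- if $p\in[3/5,7/10)$, market 2 is selected, and only its long left trades are possible;
- if $q\in(3/10,2/5]$, then $p<3/5$ because barriers are not executed, and only long right trades of market 1 are possible.

The expected gain is then at most $\frac\rho5(\frac12+\Delta)\le\rho(\bar d-\frac1{40})$. ∎

Let $N_j$ count the rounds in which the player does not select market $j$. Let $N_{\mathrm{inf}}$ count those in which it posts an informative pair. Set $\Sigma_\omega=\rho\bar dT-\mathbb E_\omega\sum_tG_t$. Lemma 2 and Eq. (9) give

$$\Sigma_\omega\ge\max\Big\{\frac{\rho\Delta}{10}\,\mathbb E_\omega N_\omega,\ \frac\rho{40}\,\mathbb E_\omega N_{\mathrm{inf}}\Big\},\qquad\mathbb E_\omega[R_T]\ge\Sigma_\omega-36\rho^2T.\tag{10}$$

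### C.4 Conclusion of the proof

Let $\mathbb P_\omega$ be the joint law of the posted prices, the feedback and the types. Write $\mathrm{KL}=\mathrm{KL}(\mathbb P_1\|\mathbb P_2)$. The types have the same law under both hypotheses, and past types determine the midpoints $x_{j,t}$.

For Bernoulli laws, $\mathrm{kl}(r,r')\le(r-r')^2/(r'(1-r'))$. Revealing the type and the length in one round therefore contributes at most

$$2\rho\,\mathrm{kl}(\tfrac12+\Delta,\tfrac12)+2\rho\,\mathrm{kl}(\tfrac12,\tfrac12+\Delta)\le20\rho\Delta^2$$

to the divergence. Under two-bit feedback, a pair that is not informative contributes nothing. The chain rule and data processing give

$$\mathrm{KL}\le20\rho\Delta^2T\quad\text{(full feedback)},\qquad\mathrm{KL}\le20\rho\Delta^2\,\mathbb E_1N_{\mathrm{inf}}\quad\text{(two bits)}.\tag{11}$$

Suppose that $\mathrm{KL}\le1/2$. By Pinsker's inequality, the total variation distance between $\mathbb P_1$ and $\mathbb P_2$ is at most $1/2$. Since $N_1+N_2=T$, we get $\mathbb E_1N_1+\mathbb E_2N_2\ge T/2$. Eq. (10) then gives

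$$\max_\omega\Sigma_\omega\ge\frac{\rho\Delta T}{40}.\tag{12}$$

For items 1 and 2, take $\rho=\Delta/2880$. Whenever Eq. (12) holds, Eq. (10) yields

$$\max_\omega\mathbb E_\omega[R_T]\ge\frac{\rho\Delta T}{80}=\frac{\Delta^2T}{230400}.\tag{13}$$

**Item 1.** Take $\Delta=T^{-1/3}/4$. By Eq. (11), $\mathrm{KL}\le\Delta^3T/144\le1/2$. Eq. (13) gives a regret of at least $cT^{1/3}$.

**Item 2.** Take $\Delta=T^{-1/4}/4$. If $\mathrm{KL}\le1/2$, then Eq. (12) holds. Otherwise, Eq. (11) gives $\mathbb E_1N_{\mathrm{inf}}>1/(40\rho\Delta^2)$, and Eq. (10) gives

$$\Sigma_1\ge\frac1{1600\Delta^2}=\frac{\sqrt T}{100}\ge\frac{\rho\Delta T}{40}.$$

Eq. (12) thus holds in both cases, and Eq. (13) gives a regret of at least $c\sqrt T$.

**Item 3.** Take $\Delta=0$ and $\rho=\xi/480$. Eq. (9) and Lemma 2 give

$$\mathbb E_1[R_T(\xi)]\ge(1+2\xi)\rho T(\bar d-36\rho)-\rho T\bar d\ge\rho T\Big(\frac{3\xi}{10}-72\rho\Big)=\frac{\xi^2T}{3200}.\qquad∎$$
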